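# Stability of Well-Set Problems under Inf-Connected Perturbations: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penot estimated the change in the infimum and in the minimizers of a metrically well-set function, with a nonempty bounded solution set, under small epigraphical perturbations having connected sublevel sets. The estimate for minimizers involves a nondecreasing upper semicontinuous conditioner. We prove his theorem directly from the definitions, by showing that one sublevel set of the perturbed function cannot leave the ball on which the epigraphs are compared. We also obtain the Lipschitz property of the infimum and a local version, in which one of the original hypotheses has to be corrected.

**Key Words.** Conditioners, epigraphical distances, inf-connected functions, sensitivity analysis, solution sets, value functions, well-set problems.

## 1. Introduction

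Truncated distances between epigraphs compare two functions $f,g$ only on a ball, whereas minimization is global. Estimates based on them therefore usually assume that the solutions of the perturbed problem have already been localized. This is the case in Attouch and Wets (Ref. 1) and in Royset (Ref. 2, Proposition 2.2). For the qualitative theory in the convex case, see Beer and Lucchetti (Ref. 3).

Penot (Ref. 4, Theorem 3.2) showed that no such assumption is needed when $f$ is metrically well set with a nonempty bounded solution set and $g$ has connected sublevel sets. His proof rests on a separate stability result (Ref. 4, Proposition 3.2), in which a growth condition with thresholds $\alpha,\beta$ creates a forbidden region around the solution set. This result is applied once to fix the constants. It is then applied again, with thresholds adjusted to $g$ through the conditioner, to get the estimate. We know of no other proof of the full statement.

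Here, we dispense with the thresholds, the intermediate result, and the second pass. The separation is carried out on the truncation ball itself. A suitable sublevel set of $g$ has the same trace on this closed ball as on an open neighborhood of a sublevel set of $f$, so it lies in that neighborhood. The epigraphical distance is used once in each direction, and the conditioner is needed only to read off the final bound.

The ingredients are not new. The use of connectedness in this problem is due to Penot; a qualitative finite-dimensional counterpart appears in Rockafellar and Wets (Ref. 5, Corollary 4.12 and Exercise 7.32). Property (1) below is a form of the Kenmochi conditions (Ref. 6 and Ref. 2, Proposition 4.1), and its use to compare sublevel sets is standard (Ref. 2, Proposition 2.3). Our contribution is the shorter route from these ingredients to the theorem. No result from these works is used in the proofs.

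Section 2 fixes the notation, and Section 3 contains the proof. Section 4, which is not needed for the main theorem, treats the local version and gives two examples concerning the assumptions.

## 2. Epigraphical Distances and Conditioners

Let $(X,d)$ be a metric space with a base point $0$, and let $B_r$ be the closed ball with center $0$ and radius $r$. For $A,C\subset X$ and $\epsilon>0$, we write

$$U(A,\epsilon):=\{x: d(x,A)<\epsilon\},\qquad e(A,C):=\sup_{x\in A}d(x,C),$$

with $e(\varnothing,C)=0$. For an extended real-valued function $f$ on $X$, we write

$$m_f:=\inf_X f,\qquad [f\le t]:=\{x: f(x)\le t\},\qquad S_f(t):=[f\le m_f+t],\qquad S_f:=S_f(0).$$

The function is *inf-connected* if $[f\le t]$ is connected for every real $t$.

Let $m_f$ be finite and $S_f$ be nonempty. Then, $f$ is *metrically well set* (Ref. 7) if $e(S_f(t),S_f)\to0$ as $t\to0_+$. A *conditioner* for $f$ is a function $\varphi:[0,\infty[\,\to[0,\infty]$ such that

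$$d(x,S_f)\le\varphi(f(x)-m_f),\qquad\text{whenever } f(x)<\infty.$$

We give $X\times\mathbb R$ the metric $\max(d(x,y),|s-t|)$. Denoting the epigraph of $f$ by $E(f)$ and setting $Q_r:=B_r\times[-r,r]$, we define

$$d_r(f,g):=\max\{e(E(f)\cap Q_r,E(g)),\ e(E(g)\cap Q_r,E(f))\}.$$

If $d_r(f,g)<\epsilon$, each point $(x,t)$ of $E(f)\cap Q_r$ is at distance less than $\epsilon$ from some point of $E(g)$. Hence,

$$x\in B_r,\ |t|\le r,\ f(x)\le t\ \Longrightarrow\ \exists y:\ d(x,y)<\epsilon,\ g(y)<t+\epsilon, \tag{1}$$

and the same holds with $f$ and $g$ interchanged.

## 3. Stability of the Value and of the Solution Set

The following statement is Theorem 3.2 of Ref. 4. We make explicit that the conditioner is nondecreasing: the original proof uses this property, and the statement is false without it (Example 4.2).

**Theorem 3.1.** Let $f$ be metrically well set, with $m_f$ finite and $S_f$ nonempty and bounded. Let $\varphi$ be a nondecreasing upper semicontinuous conditioner for $f$. There are $r,\delta>0$ such that every inf-connected $g:X\to\mathbb R\cup\{\infty\}$ with $d_r(f,g)<\delta$ satisfies

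$$|m_g-m_f|\le d_r(f,g),\qquad e(S_g,S_f)\le d_r(f,g)+\varphi(2d_r(f,g)).$$

If, in addition, $g$ is lower semicontinuous for a topology $\sigma$ making $B_r$ compact, then $S_g\neq\varnothing$.

**Proof.** Write $m:=m_f$. As $f$ is well set and $S_f$ is bounded, $S_f(2\delta)$ is bounded for some $\delta>0$. Choose $r\ge|m|+\delta$ with $U(S_f(2\delta),\delta)\subset B_r$. Given $g$ and $\epsilon$ with $d_r(f,g)<\epsilon<\delta$, set

$$L:=[g\le m+\epsilon],\qquad V:=U(S_f(2\epsilon),\epsilon)\subset B_r.$$

Applying (1) to a minimizer of $f$, with $t=m$, we obtain a point of $V$ at which $g<m+\epsilon$. Thus, $L\cap V\ne\varnothing$.

Let $y\in L\cap B_r$, and let $t:=\max(g(y),m-\epsilon)$, so that $|t|\le r$. Applying (1) from $g$ to $f$, we obtain $x$ with

$$d(x,y)<\epsilon,\qquad m\le f(x)<t+\epsilon\le m+2\epsilon.$$

Hence, $t>m-\epsilon$ and $x\in S_f(2\epsilon)$, which gives

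$$g(y)>m-\epsilon,\qquad y\in V. \tag{2}$$

So the nonempty set $L\cap B_r=L\cap V$ is both closed and open in the connected set $L$. Therefore, $L\subset B_r$, and (2) holds for all $y\in L$.

Since $L$ is a nonempty sublevel set of $g$, we have $m_g=\inf_L g$ and $S_g\subset L$. Since $d(\cdot,S_f)\le\varphi(2\epsilon)$ on $S_f(2\epsilon)$, relation (2) yields

$$|m_g-m|\le\epsilon,\qquad e(S_g,S_f)\le\epsilon+\varphi(2\epsilon).$$

Letting $\epsilon$ decrease to $d_r(f,g)$ and using the upper semicontinuity of $\varphi$, we get both estimates. Under the additional assumption, $g$ has a minimizer on $B_r$, which is global because $\varnothing\ne L\subset B_r$. $\square$

**Remark 3.1.** The choice of the product metric is immaterial. If $d'_r$ is defined with the sum metric or the Euclidean product metric, then $d_r\le d'_{2r}$. Both bounds are nondecreasing in $d_r(f,g)$, so the theorem holds for $d'$ with $r$ doubled.

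The same constants give the Lipschitz property of the infimum; compare Ref. 4, Proposition 3.3.

**Corollary 3.1.** Let $f,r,\delta$ be as in the preceding proof. If $g,h:X\to\mathbb R\cup\{\infty\}$ are inf-connected, $d_r(f,g)<\delta$, and $d_r(f,h)<\delta$, then

$$|m_g-m_h|\le d_r(g,h).$$

**Proof.** With $\epsilon$ and $L$ as above, we have $m-\epsilon\le m_g<m+\epsilon$. For $t\in\,]m_g,m+\epsilon[$, we have $|t|\le r$, and $[g\le t]$ is a nonempty subset of $L\subset B_r$. Property (1) for the pair $g,h$ gives $m_h\le t+d_r(g,h)$. Let $t$ decrease to $m_g$, and then exchange $g$ and $h$. $\square$

## 4. Local Version and Role of the Assumptions

Proposition 3.2 and Theorem 3.1 of Ref. 4 assume a growth condition only on a ball $B_\rho$, required there to contain $U(S,\alpha+\delta)$. Example 4.1 shows that this margin is too small. With $2\delta$ in place of $\delta$, the conclusions hold. The proof follows that of Theorem 3.1, except that the separation now takes place around $S$, as in Ref. 4.

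**Proposition 4.1.** Let $S\subset X$ be nonempty, and let $\alpha,\beta,\delta,\rho>0$ and $\theta\ge0$ satisfy $2\delta+\theta\le\beta$ and $U(S,\alpha+2\delta)\subset B_\rho$. Suppose that $\inf_{B_\rho}f=m_f\in\mathbb R$ and that

$$x\in B_\rho,\ f(x)<m_f+\beta\ \Longrightarrow\ d(x,S)\le\alpha. \tag{3}$$

Let $r\ge\max(\rho,|m_f|+\beta)$. Then, every inf-connected $g$ with $d_r(f,g)<\delta$ satisfies

$$\inf_{B_\rho}g=m_g,\qquad |m_g-m_f|\le d_r(f,g),\qquad e(S_g(\theta),S)\le\alpha+d_r(f,g).$$

If $g$ is also lower semicontinuous for a topology making $B_\rho$ compact, then $S_g\ne\varnothing$.

**Proof.** Write $m:=m_f$, take $d_r(f,g)<\eta<\epsilon<\delta$, and set

$$L:=[g\le m+\epsilon+\theta],\qquad V:=U(S,\alpha+\epsilon),\qquad W:=\{y:d(y,S)\le\alpha+\epsilon\}\subset B_\rho.$$

Pick $u\in B_\rho$ with $f(u)\le m+\epsilon-\eta$. By (3), $d(u,S)\le\alpha$. Then, (1) with $\eta$ in place of $\epsilon$ gives a point of $V$ at which $g<m+\epsilon$.

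For $y\in L\cap W$, apply (1) from $g$ to $f$ with $t:=\max(g(y),m-\epsilon)\in[-r,r]$. We get $x$ with $d(x,y)<\epsilon$ and $m\le f(x)<t+\epsilon<m+\beta$. Since $d(x,S)<\alpha+2\delta$, we have $x\in B_\rho$, and (3) gives $d(x,S)\le\alpha$. Hence, $y\in V$ and $g(y)>m-\epsilon$.

Thus, $L\cap W=L\cap V$ is nonempty, closed, and open in $L$, so that $L\subset V\subset B_\rho$. It follows that $m_g=\inf_{B_\rho}g\in[m-\epsilon,m+\epsilon]$ and $S_g(\theta)\subset L\subset V$. Letting $\epsilon$ decrease to $d_r(f,g)$ gives the estimates. For the last assertion, minimize $g$ on $B_\rho$. $\square$

**Example 4.1.** The margin $2\delta$ cannot be replaced by $\kappa\delta$ with $1\le\kappa<2$. Take $X=\mathbb R$, $S=\{0\}$, $\alpha=\delta=1$, $\beta=2$, $\theta=0$, $\rho=1+\kappa$, and $r=3$. Let

$$f(0)=0,\qquad f(x)=3\ \text{ for } 1<|x|\le\rho,\qquad f(x)=1/2\ \text{ otherwise},$$

and let $g\equiv0$. Then, $S_f=S$ and (3) holds. We have $E(f)\subset E(g)$, and every real number is at distance at most $\kappa/2$ from $[f\le1/2]$. So $d_r(f,g)\le\kappa/2<\delta$, and yet $e(S_g,S)=\infty$.

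For $\kappa=1$, these data satisfy the printed hypotheses of Proposition 3.2 and Theorem 3.1 of Ref. 4. Theorem 3.2 of that paper remains true, as Section 3 shows.

**Example 4.2.** The monotonicity of $\varphi$ cannot be omitted from Theorem 3.1. On $\mathbb R$, let $f(0)=0$, let $f(x)=\infty$ for $|x|>1$, and let

$$f(x)=3^{-n},\qquad\text{for } 2^{-n-1}<|x|\le2^{-n},\ n\ge0.$$

This function is metrically well set, with $S_f=\{0\}$. Setting $\varphi(3^{-n})=2^{-n}$ and $\varphi=0$ elsewhere, we get an upper semicontinuous conditioner. The functions $g_n:=\max(f,3^{-n})$ are inf-connected, and $d_r(f,g_n)=3^{-n}$ for every $r>0$. However, for $n\ge1$,

$$e(S_{g_n},S_f)=2^{-n}>3^{-n}=d_r(f,g_n)+\varphi(2d_r(f,g_n)).$$

## 5. Conclusions

Penot's theorem reduces to the identity $L\cap B_r=L\cap V$ for a single sublevel set $L$ of the perturbed function. The proof also shows where each hypothesis acts. A bounded sublevel set of $f$ above its infimum fixes $r$ and $\delta$, connectedness removes the truncation, and the conditioner converts the inclusion $L\subset V$ into a rate.

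## References

1. ATTOUCH, H., and WETS, R. J.-B., *Quantitative Stability of Variational Systems, II: A Framework for Nonlinear Conditioning*, SIAM Journal on Optimization, Vol. 3, pp. 359–381, 1993.
2. ROYSET, J. O., *Stability and Error Analysis for Optimization and Generalized Equations*, SIAM Journal on Optimization, Vol. 30, pp. 752–780, 2020.
3. BEER, G., and LUCCHETTI, R., *Convex Optimization and the Epi-Distance Topology*, Transactions of the American Mathematical Society, Vol. 327, pp. 795–813, 1991.
4. PENOT, J.-P., *Conditioning Convex and Nonconvex Problems*, Journal of Optimization Theory and Applications, Vol. 90, pp. 535–554, 1996.
5. ROCKAFELLAR, R. T., and WETS, R. J.-B., *Variational Analysis*, Springer Verlag, Berlin, Germany, 1998.
6. ATTOUCH, H., and WETS, R. J.-B., *Quantitative Stability of Variational Systems, I: The Epigraphical Distance*, Transactions of the American Mathematical Society, Vol. 328, pp. 695–729, 1991.
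7. BEDNARCZUK, E., and PENOT, J.-P., *Metrically Well-Set Minimization Problems*, Applied Mathematics and Optimization, Vol. 26, pp. 273–285, 1992.
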